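\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\bd}{\mathbf d}
\newcommand{\fp}{\operatorname{f.p.}}
\newcommand{\dist}{\operatorname{dist}}

\title[All-order fusion asymptotics]{All-order fusion asymptotics for the $m$-point correlation functions of $\Sine_\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

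\begin{document}
\begin{abstract}
When all $m$ arguments of a $\Sine_\beta$ correlation function merge at scale $\varepsilon$, the first correction to the Vandermonde law is known, and so is the term of order $\varepsilon^4$ if $m\beta>3$. We determine the whole expansion for every $m\ge2$ and $\beta>0$. Its exponents are of the form
\[
k(1+m\beta)+\beta\tbinom k2+2n,\qquad k,n\ge0.
\]
For irrational $\beta$, each coefficient is the finite part of an explicit $k$-fold integral. For rational $\beta$ the terms are limits of these, and logarithms can appear. The expansion converges to the correlation function for every $\varepsilon>0$: absolutely if $\beta$ is not a Liouville number, and after grouping terms for all $\beta$. We also treat beta ensembles whose potential satisfies mild growth conditions and is analytic near the point of observation. For these, local convergence in law to $\Sine_\beta$ implies convergence of every fusion coefficient, with remainders uniform in the number of particles. The proofs combine a finite-$N$ Ward identity, analytic bounds for Janossy densities, and an ordering of the particles by their distance from the collision.
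\end{abstract}
\maketitle

\section{Introduction}
The $\Sine_\beta$ process describes a one-dimensional log-gas at inverse temperature $\beta$ on the scale of its mean spacing \cite{KS,VV2009,VV2017}. We take its intensity to be $1/(2\pi)$, and write $\theta=\beta/2$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Beyond $\beta=1,2,4$, formulas for its correlation functions were found by Forrester for even $\beta$ \cite[Chapter 13]{Forrester}, by Okounkov for rational $\beta$ \cite{Okounkov}, and by Qu and Valk\'o for two points and all $\beta$ \cite{QV}. Assiotis and Najnudel \cite[Theorem 1.8]{AN} treated all $m$ and $\beta$. Their representation shows that
\begin{equation}\label{eq:F}
\rho^{(m)}_\beta(x)=C^{(m)}_\beta|\Delta(x)|^\beta F(x),\qquad x\in\R^m,
\end{equation}
where $F=F_{\beta,m}$ is continuous and $F(0)=1$. In the form recorded in \cite{FangCrit}, the constant is
\begin{equation}\label{eq:C}
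C^{(m)}_\beta=\Bigl(\frac{\Gamma(1+\theta)}{2\pi}\Bigr)^m\theta^{\theta m(m-1)}\prod_{j=0}^{m-1}\frac{\Gamma(1+j\theta)}{\Gamma(1+(m+j)\theta)}.
\end{equation}

The fusion problem asks for the behavior of $F(\varepsilon a)$ as $\varepsilon\downarrow0$. With $V(a)=\sum_{i<j}(a_i-a_j)^2$, Fang \cite{Fang2} proved that
\begin{equation}\label{eq:fang}
F(\varepsilon a)=1-\frac{\beta^2V(a)}{8(m\beta-1)(2m+1)}\varepsilon^2+o(\varepsilon^2)\qquad\text{if }m\beta>1.
\end{equation}
Two sequels give the first correction for $m\beta\le1$, of order $\varepsilon^{1+m\beta}$ or $\varepsilon^2\log(1/\varepsilon)$ \cite{FangCrit}, and the term of order $\varepsilon^4$ for $m\beta>3$ \cite{Fang4}.

In this paper we obtain all the terms, for any number of merging points and any $\beta$, and we show that they sum to $F$. Put $\N_0=\{0,1,2,\dots\}$ and
\[
h_\ell=\ell+\beta\binom\ell2,\qquad
\sigma_k=h_{m+k}-h_m=k(1+m\beta)+\beta\binom k2,\qquad
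\Lambda=\{\sigma_k+2n:k,n\in\N_0\}.
\]
For $\lambda\in\Lambda$ let $\nu(\lambda)$ be the number of pairs $(k,n)$ with $\sigma_k+2n=\lambda$. If $\beta$ is irrational, then $\nu\equiv1$. Since $\varepsilon$ will be arbitrary, nothing is lost by taking $a\in[-1,1]^m$. The $a_i$ need not be distinct.

\begin{theorem}[Complete fusion expansion]\label{thm:main}
Let $\beta>0$ and $m\ge2$. There are unique polynomials $Q_\lambda(\,\cdot\,;a)$, $\lambda\in\Lambda$, of degree less than $\nu(\lambda)$ and continuous in $a\in[-1,1]^m$, with the following property. For each $R\ge1$ there is a constant $C_R$ such that
\begin{equation}\label{eq:main}
\Bigl|F(\varepsilon a)-\sum_{\lambda\in\Lambda,\ \lambda<L}\varepsilon^\lambda Q_\lambda(\log\varepsilon;a)\Bigr|
\le C_R\,e^{(\log\dist(L,\Lambda))^2}\Bigl(\frac\varepsilon R\Bigr)^L
\end{equation}
for all $0<\varepsilon\le R$, $a\in[-1,1]^m$ and $L\in(0,\infty)\setminus\Lambda$. The constant depends only on $R,m,\beta$ and is locally bounded in $\beta$. Moreover:
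\begin{enumerate}[label=\textup{(\roman*)}]
\item There are levels $L_j\in(j,j+1)$, depending only on $m$ and $\beta$, such that the sums over $\lambda<L_j$ converge to $F(\varepsilon a)$ as $j\to\infty$, uniformly in $a$ and in bounded $\varepsilon$.
\item If $\beta$ is not a Liouville number, in particular if it is rational, then
\[
F(\varepsilon a)=\sum_{\lambda\in\Lambda}\varepsilon^\lambda Q_\lambda(\log\varepsilon;a)
\]
with absolute convergence for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

The coefficients are expressed through the monic Jack symmetric functions $P_\mu$ with parameter $1/\theta$ \cite[VI.10]{Macdonald}. Let $P_\mu[-2x]$ be the result of replacing each power sum $p_r$ in $P_\mu$ by $-2\sum_ix_i^r$. Set
\[
[u]_\mu=\prod_{(i,j)\in\mu}\bigl(u+j-1-\theta(i-1)\bigr),\qquad
\mathfrak h_\mu=\prod_{(i,j)\in\mu}\bigl(\mu_i-j+1+\theta(\mu'_j-i)\bigr).
\]
Define $\Phi^{(\ell)}_d(x_1,\dots,x_\ell)$ to be the homogeneous part of degree $d$ of the formal series
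\begin{equation}\label{eq:Phi}
e^{-\ii\theta(x_1+\dots+x_\ell)}\sum_\mu(-\ii\theta)^{|\mu|}\frac{[-\ell\theta]_\mu}{[-2\ell\theta]_\mu}\frac{P_\mu[-2x]}{\mathfrak h_\mu}.
\end{equation}
It is a symmetric polynomial whose coefficients are rational in $\beta$. For $y\in\R^k$ put
\[
W_a(y)=|\Delta(y)|^\beta\prod_{i,j}|y_j-a_i|^\beta .
\]
We write $\fp\int_{\R^k}f=c$ if, as $X\to\infty$, the integral of $f$ over $[-X,X]^k$ equals a finite linear combination of positive powers of $X$ plus $c+o(1)$.

\begin{theorem}[The coefficients]\label{thm:coef}
Let $m\ge2$, $a\in[-1,1]^m$ and $k,n\in\N_0$. For irrational $\beta>0$ the finite part
\begin{equation}\label{eq:ckn}
c_{k,n}(a;\beta)=\frac{C^{(m+k)}_\beta}{k!\,C^{(m)}_\beta}\ \fp\int_{\R^k}W_a(y)\,\Phi^{(m+k)}_{2n}(a,y)\,dy
\end{equation}
exists. It extends meromorphically to $\Re\beta>0$, with poles only at rational points. For every $\beta>0$ and $\lambda\in\Lambda$,
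\begin{equation}\label{eq:resonant}
\varepsilon^\lambda Q_\lambda(\log\varepsilon;a)=\lim_{\beta'\to\beta}\ \sum_{(k,n):\ \sigma_k(\beta)+2n=\lambda}c_{k,n}(a;\beta')\,\varepsilon^{\sigma_k(\beta')+2n}.
\end{equation}
In particular, $Q_{\sigma_k+2n}=c_{k,n}$ when $\beta$ is irrational.
\end{theorem}

The index $k$ counts the additional particles that take part in the collision. For $k=0$ there is no integral and $c_{0,n}=\Phi^{(m)}_{2n}(a)$. The case $k=1$ gives the first term that is not polynomial in $a$.

\begin{corollary}[The term of order $1+m\beta$]\label{cor:first}
Let $\beta>0$, $m\ge2$ and $-1\le a_1<\dots<a_m\le1$. Put
\[
J(a)=\frac{C^{(m+1)}_\beta}{C^{(m)}_\beta}\sum_{j=1}^{m-1}\sin(\pi\theta j)\sin(\pi\theta(m-j))\int_{a_j}^{a_{j+1}}\prod_{i=1}^m|y-a_i|^\beta\,dy.
\]
As $\varepsilon\downarrow0$, the difference $F(\varepsilon a)-\sum_{2n<1+m\beta}\Phi^{(m)}_{2n}(a)\varepsilon^{2n}$ equals
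\[
\begin{cases}
-\dfrac{2J(a)}{\cos(\pi m\theta)}\,\varepsilon^{1+m\beta}+o(\varepsilon^{1+m\beta}),&\text{if $m\beta$ is not an odd integer},\\[10pt]
\dfrac{4(-1)^pJ(a)}{\pi}\,\varepsilon^{2p}\log(1/\varepsilon)+O(\varepsilon^{2p}),&\text{if $m\beta=2p-1$ is an odd integer}.
\end{cases}
\]
\end{corollary}

For $m\beta\le1$ this term was found in \cite{FangCrit}. That paper asks for a formula that is uniform across $m\beta=1$, and for the constant accompanying the logarithm. Taking $L=3$ in \eqref{eq:main} gives both:
\[
F(\varepsilon a)=1+\Phi_2^{(m)}(a)\varepsilon^2-\frac{2J(a)}{\cos(\pi m\theta)}\varepsilon^{1+m\beta}+O(\varepsilon^3)
\]
uniformly for $|m\beta-1|\le1/4$, where at $m\beta=1$ the sum of the two middle terms is read as its limit.

Our last result concerns universality of the fusion coefficients, a problem posed in \cite{Fang2}. Finite ensembles need not be reflection symmetric, so we use the larger set $\Lambda^*=\Lambda\cup(\Lambda+1)$ and put $Q_\lambda=0$ for $\lambda\notin\Lambda$.

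\begin{theorem}[Universality of the coefficients]\label{thm:univ}
Let $\beta>0$ and $m\ge2$. Let $U\in C^1(\R)$ be real-analytic near a point $E$, with
\begin{equation}\label{eq:U}
\liminf_{|u|\to\infty}\frac{U(u)}{\log|u|}>2,\qquad \sup_{u\in\R}\frac{|U'(u)|}{(1+|u|)(1+|U(u)|)}<\infty.
\end{equation}
Let $u_1,\dots,u_N$ have density proportional to $|\Delta(u)|^\beta e^{-\theta N\sum_iU(u_i)}$. Let $\gamma>0$, and let $E_N$ be deterministic, or random and independent of $u$, with $\|E_N-E\|_\infty\to0$. Assume that the point process $\{\gamma N(u_i-E_N)\}$ converges in law to $\Sine_\beta$.

Write its $m$-point function as $C_N^{(m)}|\Delta(x)|^\beta F_N(x)$, with $F_N$ continuous and $F_N(0)=1$. Then $C^{(m)}_N\to C^{(m)}_\beta$. For each $R\ge1$ and $N\ge N_0(R)$, the function $F_N$ satisfies \eqref{eq:main} with $\Lambda^*$ in place of $\Lambda$, with polynomials $Q_{\lambda,N}$, and with $C_R$ independent of $N$. For every $\lambda\in\Lambda^*$, the coefficients of $Q_{\lambda,N}$ converge to those of $Q_\lambda$, uniformly in $a\in[-1,1]^m$.
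\end{theorem}

The assumed convergence in law is ordinary bulk universality, and no rate is required. It holds for the Gaussian beta ensemble at every bulk point and every $\beta>0$ \cite{VV2009}. For uniformly convex analytic potentials, bulk universality with $E_N$ averaged over a short interval is proved in \cite{BEY}. Previously, convergence of the second and fourth coefficients was known for $\beta=2$, where $C^4$ potentials are allowed. For general $\beta$ there was a criterion for the second coefficient under unproved hypotheses on the fused environment. Both results are in \cite[Section 7]{Fang4}.

The proof starts from the Janossy densities of a window $[-R,R]$. After removal of the Vandermonde factor they are absolutely convergent power series, and their norms decay faster than any Gaussian in the number of particles. The probabilistic input for this is a moment estimate drawn from the first loop equation, by the method of Bourgade, Mody and Pain \cite{BMP}. We then integrate out the particles of the window one by one, starting with the farthest. This is a Dyson series in the logarithm of the distance, as in radial ordering in conformal field theory. The observation that one extra particle raises the fused charge by $\beta$ is already central in \cite{FangCrit}. The shape of \eqref{eq:ckn} is that of an expansion by regions \cite{BS}, and series with quadratic exponents are familiar at $\beta=2$ from Painlev\'e tau functions \cite{GIL}. The series \eqref{eq:Phi} is of the same kind as those Forrester used for even $\beta$.

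\subsection*{Organization}
Section~\ref{sec:gas} introduces the finite gases. Sections~\ref{sec:ward} and~\ref{sec:janossy} contain the a priori bounds, and Section~\ref{sec:radial} the radial expansion. Theorems~\ref{thm:main} and~\ref{thm:univ} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:coef} and its corollary in Section~\ref{sec:coef}. Section~\ref{sec:checks} compares the formulas with classical ones, and Section~\ref{sec:further} lists open questions.

\section{Log-gases at the microscopic scale}\label{sec:gas}
Consider $N$ particles on $\R$ with probability density
\[
Z_N^{-1}|\Delta(x)|^\beta\prod_{i=1}^Nw_N(x_i),\qquad w_N=e^{-\beta v_N},\quad v_N\in C^1(\R),\quad v_N(0)=0.
\]
The $m$-point correlation function is $|\Delta(x)|^\beta H^{(m)}_N(x)$, where
\begin{equation}\label{eq:H}
H^{(m)}_N(x)=\frac{N!}{(N-m)!\,Z_N}\prod_{i=1}^mw_N(x_i)\int_{\R^{N-m}}W_x(y)\prod_jw_N(y_j)\,dy.
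\end{equation}
We put $C_N^{(m)}=H_N^{(m)}(0)$. A sequence of such gases is \emph{admissible} if there is $A\ge1$ such that, for all large $N$:
\begin{enumerate}[label=(A\arabic*)]
\item $|v_N'(0)|\le A$, and $v_N$ extends holomorphically to the disc $|x|\le N/A$, with $|v_N''|\le A/N$ there;
\item the variable $D_N=\sum_i|v_N'(x_i)-v_N'(0)|/|x_i|$ satisfies $\|D_N\|_{L^p}\le A(1+p/N^2)$ for all $p\ge1$.
\end{enumerate}

The main example is the \emph{circular gas}, the image of the circular beta ensemble under $x=2N\tan(\vartheta/2)$. For it,
\begin{equation}\label{eq:circ}
w_N(x)=\Bigl(1+\frac{x^2}{4N^2}\Bigr)^{-1-\theta(N-1)},\qquad Z_N=N^{h_N}(2\pi)^N\frac{\Gamma(1+N\theta)}{\Gamma(1+\theta)^N}.
\end{equation}
The rescaled angles $\{N\vartheta_i\}$ converge in law to $\Sine_\beta$ \cite{KS,VV2017}, and hence so does the circular gas. The Morris integral \cite[Chapter 4]{Forrester} states that
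\[
\int_{[-\pi,\pi]^n}|\Delta(e^{\ii\vartheta})|^{\beta}\prod_{j=1}^n|1-e^{\ii\vartheta_j}|^{2\delta}\frac{d\vartheta_j}{2\pi}
=\prod_{j=0}^{n-1}\frac{\Gamma(1+2\delta+j\theta)\Gamma(1+(j+1)\theta)}{\Gamma(1+\delta+j\theta)^2\Gamma(1+\theta)}.
\]
With $n=N-\ell$ and $\delta=\ell\theta$ the product telescopes, and for the circular gas we get
\begin{equation}\label{eq:CN}
C^{(\ell)}_N=C^{(\ell)}_\beta\prod_{j=0}^{\ell-1}\Bigl(1-\frac jN\Bigr)\frac{\Gamma(1+(N+j)\theta)}{(N\theta)^{j\beta}\,\Gamma(1+(N-j)\theta)}.
\end{equation}
By Stirling's formula, the right side tends to $C_\beta^{(\ell)}$ locally uniformly in $\Re\beta>0$.

\begin{lemma}\label{lem:adm}
The circular gas is admissible, with $A$ locally bounded in $\beta$. Conditionally on $E_N$, the gas of Theorem~\ref{thm:univ} is admissible, uniformly in the value of $E_N$.
\end{lemma}
\begin{proof}
For \eqref{eq:circ} we have $v_N'(0)=0$, $|v_N''|\le C/N$ on $|x|\le N$, and $|v_N'(x)|\le C|x|/N$ on $\R$. Thus $D_N\le C$.

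In the second case $v_N(x)=\frac N2\bigl(U(E_N+x/(\gamma N))-U(E_N)\bigr)$, and (A1) follows from analyticity. After adding a constant we may assume $U(u)\ge(2+c)\log(1+|u|)$ for some $c>0$. By \eqref{eq:U} and the smoothness of $U$ near $E$,
\[
D_N\le C+CN^{-1}\sum_iU(u_i).
\]
Put $c'=\theta c/(4+2c)$ and $\Sigma=c'N\sum_iU(u_i)$. Since $|\Delta(u)|\le\prod_i(1+|u_i|)^N$, the unnormalized density of $u$ is at most $e^{-2\Sigma}$. Its total mass is at least $e^{-CN^2}$, by Jensen's inequality on $[0,1]^N$. As $\int e^{-c'NU}\le1$ for large $N$, we obtain $\E e^\Sigma\le e^{CN^2}$. Hence $\|\Sigma\|_{L^p}\le CN^2+p$, which gives (A2).
\end{proof}

In Sections~\ref{sec:ward}--\ref{sec:proof}, the constants $C,c$ depend only on $A,m,\beta$ unless stated otherwise. The constants in the three propositions of these sections are locally uniform in $\beta$.

\section{A finite-\texorpdfstring{$N$}{N} Ward identity}\label{sec:ward}
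We need only an upper bound on the number of particles near the origin, so the equilibrium measure plays no role. For $r>0$ let
\[
Y_r=\sum_{i=1}^N\frac{r^2}{r^2+x_i^2}.
\]
The interval $[-2r,2r]$ contains at most $5Y_r$ particles.

\begin{proposition}\label{prop:ward}
For an admissible gas, all large $N$, all $1\le r\le N$ and all $s\ge0$,
\[
\E e^{sY_r}\le e^{C(s^2+r^2)}.
\]
\end{proposition}
\begin{proof}
Put $\phi(x)=r/(x-\ii r)$, $\phi_i=\phi(x_i)$ and $S=\sum_i\phi_i$. Then
\[
|\phi_i|\le1,\qquad \sum_i|\phi_i|^2=Y_r=\Im S\le|S|,\qquad r\,\frac{\phi(x)-\phi(y)}{x-y}=-\phi(x)\phi(y).
\]
For an integer $p\ge2$ let $G=S^{p-2}\overline S{}^{\,p}$. Integration by parts with the vector field $(\phi_iG)_{i\le N}$ gives
\begin{equation}\label{eq:ward}
\E\Bigl[G\Bigl(\theta S^2+(1-\theta)\sum_i\phi_i^2+\beta r\sum_iv_N'(x_i)\phi_i\Bigr)\Bigr]=r\,\E\sum_i\phi_i\,\partial_iG.
\end{equation}
We have the bounds
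\[
\Bigl|\sum_iv_N'(x_i)\phi_i\Bigr|\le A|S|+rD_N,\qquad
r\Bigl|\sum_i\phi_i\partial_iG\Bigr|\le2p|S|^{2p-3}\sum_i|\phi_i|^3\le2p|S|^{2p-2}.
\]
The integration by parts is valid for every $\beta>0$. Indeed, the density lies in $W^{1,1}_{\rm loc}$, and a smooth cutoff at infinity can be removed by dominated convergence because $|S|\le N$ and $D_N\in L^1$.

Let $M=\|S\|_{L^{2p}}$. From \eqref{eq:ward} and H\"older's inequality,
\[
\theta M^2\le(|1-\theta|+\beta Ar)M+\beta r^2\|D_N\|_{L^p}+2p.
\]
By (A2) and $1\le r\le N$, this yields $M^2\le C(r^2+p)$. Summing the exponential series gives $\E e^{c|S|^2}\le e^{Cr^2}$ for small $c$. Finally, $sY_r\le c|S|^2+s^2/(4c)$.
\end{proof}

\section{Analytic bounds for Janossy densities}\label{sec:janossy}
For a power series $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and dominates the supremum on the closed unit polydisc. Let $\cA_\ell$ be the space of symmetric series in $\ell$ variables with finite norm. Since $\binom\beta n=O(n^{-1-\beta})$,
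\[
K:=\|(1-x)^\beta\|<\infty .
\]
For $a\in[-1,1]^m$ and $g\in\cA_{m+k}$ define
\[
\cI_k^a(g)=\frac1{k!}\int_{[-1,1]^k}W_a(y)\,g(a,y)\,dy.
\]

Fix $R\ge1$, and split the integral in \eqref{eq:H} according to the number $k$ of variables in $[-R,R]$. This gives
\begin{equation}\label{eq:split}
R^{h_m}H_N^{(m)}(Rx)=\sum_{k=0}^{N-m}\cI_k^x(g_{m+k}),\qquad x\in[-1,1]^m,
\end{equation}
where, with $y$ ranging over $(\R\setminus[-R,R])^{N-\ell}$,
\begin{equation}\label{eq:g}
g_\ell(x)=\frac{R^{h_\ell}N!}{(N-\ell)!\,Z_N}\int|\Delta(y)|^\beta\prod_jw_N(y_j)\prod_{i=1}^\ell\Bigl[w_N(Rx_i)\prod_j|y_j|^\beta\Bigl(1-\frac{Rx_i}{y_j}\Bigr)^\beta\Bigr]dy.
\end{equation}
Thus $|\Delta|^\beta g_\ell$ is the $\ell$th Janossy density of the rescaled window. It does not depend on $m$. The next lemma compares the norm of the bracket in \eqref{eq:g} with its size on a distant real interval.

\begin{lemma}\label{lem:det}
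Let $f(x)=e^{b_0+b_1x}\prod_j(1-x/y_j)$ be a finite product, with $b_0,b_1,y_j$ real and $|y_j|>R$. Let $r\ge2R(1+K^{1/\beta})$ and $Y=\sum_jr^2/(r^2+y_j^2)$. Then, for every $\ell\ge1$,
\[
\|f(R\,\cdot)^\beta\|^\ell\le r^{-h_\ell}e^{C\ell^2+C\ell Y}\int_{[-2r,2r]^\ell}|\Delta(u)|^\beta\prod_{i=1}^\ell|f(u_i)|^\beta\,du,
\]
where $C$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Let $M$ be the maximum of $|f|$ on the complex disc $|x|\le r$. Write $f=f_1f_2$, where $f_1$ is the product of the $q$ factors $1-x/y_j$ with $|y_j|\le2R$. Then $\|f_1(R\,\cdot)^\beta\|\le K^q$, while $|f_1|^\beta\ge K^q$ on $|x|=r$. The entire function $f_2$ has no zero in $|x|\le2R$. Cauchy's estimate and the maximum principle therefore give
\[
\|f_2(R\,\cdot)^\beta\|\le2\max_{|x|=2R}|f_2|^\beta\le2\max_{|x|=r}|f_2|^\beta\le2K^{-q}M^\beta.
\]
Hence
\begin{equation}\label{eq:norm-sup}
\|f(R\,\cdot)^\beta\|\le2M^\beta.
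\end{equation}

For real $u$ put $\psi(u)=\log|f(ru+\ii r)|$. The modulus $|f(x+\ii s)|$ increases with $|s|$ for real $x$, so $\psi(u_0)\ge\log M$ for some $u_0\in[-1,1]$. For $|u|\le2$,
\[
|\psi''(u)|\le\sum_j\frac1{1+(u-y_j/r)^2}\le6Y.
\]
Let $I=[1,2]$ if $\psi'(u_0)\ge0$, and $I=[-2,-1]$ otherwise. By Taylor's formula, $\psi\ge\log M-27Y$ on $I$. In addition,
\[
\int_I\bigl(\psi(u)-\log|f(ru)|\bigr)du=\frac12\sum_j\int_I\log\bigl(1+(u-y_j/r)^{-2}\bigr)du\le CY.
\]
Thus $\int_I\log|f(ru)|\,du\ge\log M-CY$. Since $\iint_{I^2}\log|u-u'|=-3/2$, Jensen's inequality gives
\[
\int_{(rI)^\ell}|\Delta(u)|^\beta\prod_i|f(u_i)|^\beta du\ge r^{h_\ell}M^{\ell\beta}e^{-\frac32\beta\binom\ell2-C\ell Y}.
\]
Together with \eqref{eq:norm-sup}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:janossy}
For an admissible gas and any $R,B\ge1$, there are $C_{R,B}$ and $N_0$ such that
\[
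\|g_\ell\|\le C_{R,B}\,e^{-B\ell^2}\qquad\text{for }N\ge N_0,\ 1\le\ell\le N.
\]
\end{proposition}
\begin{proof}
Fix $r\ge2R(1+K^{1/\beta})$ and put $\tilde v(x)=v_N(x)-v_N'(0)x$. By (A1), for large $N$ we have $\beta|\tilde v|\le1$ on the disc $|x|\le2r$, and hence $\|e^{-\beta\tilde v(R\,\cdot)}\|\le2e$. The bracket in \eqref{eq:g} equals $e^{-\beta\tilde v(Rx_i)}f(Rx_i)^\beta$, with $f$ as in Lemma~\ref{lem:det} and $b_1=-v_N'(0)$. For real $|u|\le2r$,
\[
|f(u)|^\beta\le e\,w_N(u)\prod_j|u-y_j|^\beta.
\]
Take norms under the integral in \eqref{eq:g} and apply Lemma~\ref{lem:det}. The variables $(u,y)$ then carry the density of the full $N$-particle gas, and $Y\le Y_r$. If $\mathcal N$ is the number of particles in $[-2r,2r]$, we obtain
\[
\|g_\ell\|\le(R/r)^{h_\ell}e^{C\ell^2}\,\E\bigl[\mathcal N^\ell e^{C\ell Y_r}\bigr]\le(R/r)^{h_\ell}e^{C'(\ell^2+r^2)}.
\]
The last step uses $\mathcal N\le e^{5Y_r}$ and Proposition~\ref{prop:ward}. The constant $C'$ does not depend on $r$, and $h_\ell\ge\min(1,\theta)\ell^2$. It suffices to take $r$ with $\min(1,\theta)\log(r/R)\ge B+C'$.
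\end{proof}

\section{Radial ordering}\label{sec:radial}
Let $\Pi_d$ extract the homogeneous part of degree $d$, so that $\|g\|=\sum_d\|\Pi_dg\|$. Define $T:\cA_{\ell+1}\to\cA_\ell$ by
\[
(Tg)(x)=g(x,1)\prod_{i=1}^\ell(1-x_i)^\beta+g(x,-1)\prod_{i=1}^\ell(1+x_i)^\beta .
\]
It has norm at most $2K^\ell$. It preserves even series, that is, those with $g(-x)=g(x)$.

A \emph{chain ending at $k$} is a sequence $\bd=(d_j,\dots,d_k)$ in $\N_0$, with $0\le j\le k$. Its \emph{nodes} are $\zeta_\bd=(\sigma_j+d_j,\dots,\sigma_k+d_k)$. For $g\in\cA_{m+k}$ its \emph{weight} is
\[
\alpha_\bd(a;g)=\cI_j^a\bigl(\Pi_{d_j}T\,\Pi_{d_{j+1}}T\cdots T\,\Pi_{d_k}g\bigr).
\]
The functional $\cI_j^a$ has norm at most $2^{\sigma_j}$. Summing over $d_j,d_{j+1},\dots,d_k$ in turn, and then over $j$, gives
\begin{equation}\label{eq:weights}
\sum_\bd\sup_a|\alpha_\bd(a;g)|\le e^{C(m+k)^2}\|g\|.
\end{equation}
If $g$ is even, only chains with all $d_i$ even have nonzero weight.

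Let $\chi_t(\zeta_0,\dots,\zeta_q)$ be the convolution on $[0,\infty)$ of the functions $e^{-\zeta_it}$, evaluated at $t$.

\begin{lemma}[Radial expansion]\label{lem:radial}
For $g\in\cA_{m+k}$, $a\in[-1,1]^m$ and $t\ge0$,
\[
\cI_k^{e^{-t}a}(g)=\sum_{\bd\text{ ending at }k}\alpha_\bd(a;g)\,\chi_t(\zeta_\bd).
\]
\end{lemma}
\begin{proof}
Both sides are bounded linear functionals of $g$, so we may take $g$ homogeneous of degree $d$. The case $k=0$ is immediate. For $k\ge1$ we claim that
\begin{equation}\label{eq:step}
\cI_k^{e^{-t}a}(g)=e^{-(\sigma_k+d)t}\cI_k^a(g)+\int_0^te^{-(\sigma_k+d)s}\,\cI_{k-1}^{e^{-(t-s)}a}(Tg)\,ds.
\end{equation}
The measure $W_a(y)\,dy$ is jointly homogeneous of degree $\sigma_k$ in $(a,y)$. Therefore the region $\max_j|y_j|\le e^{-t}$ contributes the first term. On the complement, the variable of largest modulus equals $\pm e^{-s}$ with $0<s<t$. The $k$ choices of its index turn $1/k!$ into $1/(k-1)!$. Write the other variables as $e^{-s}u$, with $u\in[-1,1]^{k-1}$, and put $a'=e^{-(t-s)}a$. Scaling produces the factor $e^{-(\sigma_k+d)s}$, and
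\[
W_{a'}(u,\pm1)=W_{a'}(u)\prod_i(1\mp a_i')^\beta\prod_j(1\mp u_j)^\beta.
\]
Summing over the sign proves \eqref{eq:step}. The lemma follows by induction on $k$.
\end{proof}

Define
\begin{equation}\label{eq:res}
\chi_t^\lambda(\zeta_0,\dots,\zeta_q)=-\operatorname*{Res}_{z=\lambda}\frac{e^{-zt}}{\prod_i(\zeta_i-z)}.
\end{equation}
This is $e^{-\lambda t}$ times a polynomial in $t$, of degree less than the number of nodes equal to $\lambda$. The following estimate does not involve the distances between the nodes, which is why no arithmetic condition on $\beta$ appears in \eqref{eq:main}.

\begin{lemma}\label{lem:rem}
Let $\zeta_0,\dots,\zeta_q\ge0$ and $L>0$, with $|\zeta_i-L|\ge\eta>0$ for all $i$. Then, for $t\ge0$,
\[
\Bigl|\chi_t-\sum_{\lambda<L}\chi_t^\lambda\Bigr|\le\eta^{-q}e^{-Lt}.
\]
\end{lemma}
\begin{proof}
This is clear for $q=0$. For $q\ge1$, Laplace inversion gives
\[
\chi_t=\frac1{2\pi\ii}\int_{\Re z=-1}\frac{e^{-zt}\,dz}{\prod_i(\zeta_i-z)}.
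\]
Moving the contour to $\Re z=L$ collects the terms $\chi^\lambda_t$ with $\lambda<L$. The modulus of what remains is at most $e^{-Lt}\eta^{1-q}(2\pi)^{-1}\int_\R(\eta^2+y^2)^{-1}dy=\frac12\eta^{-q}e^{-Lt}$.
\end{proof}

\section{Proof of the fusion and universality theorems}\label{sec:proof}
Identity \eqref{eq:split} and Propositions~\ref{prop:ward} and~\ref{prop:janossy} survive averaging over a uniformly admissible family. In this section we allow such mixtures, which covers random $E_N$.

\begin{proposition}\label{prop:finite}
For an admissible gas and large $N$ there are polynomials $\widetilde Q_{\lambda,N}(\,\cdot\,;a)$, $\lambda\in\Lambda^*$, of degree less than $\#\{k:\lambda-\sigma_k\in\N_0\}$, such that for every $R\ge1$ and $N\ge N_0(R)$,
\begin{equation}\label{eq:finite}
\Bigl|H_N^{(m)}(\varepsilon a)-\sum_{\lambda<L}\varepsilon^\lambda\widetilde Q_{\lambda,N}(\log\varepsilon;a)\Bigr|\le C_Re^{(\log\eta)^2}(\varepsilon/R)^L
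\end{equation}
whenever $0<\varepsilon\le R$, $a\in[-1,1]^m$, $L>0$ and $\eta:=\dist(L,\Lambda^*)>0$. If $v_N$ is even, the same holds with $\Lambda$ in place of $\Lambda^*$ and degrees less than $\nu(\lambda)$.
\end{proposition}
\begin{proof}
Put $t=\log(R/\varepsilon)$. By \eqref{eq:split} and Lemma~\ref{lem:radial},
\begin{equation}\label{eq:chains}
H_N^{(m)}(\varepsilon a)=R^{-h_m}\sum_{k=0}^{N-m}\ \sum_{\bd\text{ ending at }k}\alpha_\bd(a;g_{m+k})\,\chi_t(\zeta_\bd).
\end{equation}
Define $\varepsilon^\lambda\widetilde Q_{\lambda,N}(\log\varepsilon;a)$ by the same sum with $\chi_t^\lambda$ in place of $\chi_t$. All nodes lie in the locally finite set $\Lambda^*$, so \eqref{eq:res} can be computed on one small circle around $\lambda$ for all chains. By \eqref{eq:weights}, the sum converges absolutely. A chain has one node for each of its indices, which gives the bound on the degree.

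Since $\eta\le1$, Lemma~\ref{lem:rem} and \eqref{eq:weights} bound the left side of \eqref{eq:finite} by
\[
e^{-Lt}\sum_ke^{C(m+k)^2}\|g_{m+k}\|\eta^{-k}\le C_Re^{-Lt}\sum_{k\ge0}e^{-2k^2}\eta^{-k}.
\]
Here we used Proposition~\ref{prop:janossy} with $B=C+2$. Now \eqref{eq:finite} follows from $\eta^{-k}\le e^{k^2+(\log\eta)^2}$.

A nonzero finite combination of functions $\varepsilon^\lambda(\log\varepsilon)^j$ with $\lambda<L$ is not $O(\varepsilon^L)$ as $\varepsilon\downarrow0$. So the polynomials are unique, and in particular independent of $R$. If $v_N$ is even, then every $g_\ell$ is even, and only even $d_i$ contribute.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that an admissible gas converges in law to $\Sine_\beta$. Then $H^{(m)}_N\to C^{(m)}_\beta F$ locally uniformly. The coefficients of each $\widetilde Q_{\lambda,N}$ converge uniformly in $a$ to continuous limits, and \eqref{eq:finite} holds for the limits.
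\end{lemma}
\begin{proof}
By Proposition~\ref{prop:janossy}, the terms of \eqref{eq:split} have a summable bound independent of $N$ and $x$. Each term is equicontinuous on $[-\frac12,\frac12]^m$, because $W_x(y)$ is uniformly continuous and $|\partial_{x_i}g(x,y)|\le\|g\|$ there. Since $R$ is arbitrary, $(H_N^{(m)})$ is precompact for locally uniform convergence. By Proposition~\ref{prop:ward}, local particle counts have bounded moments of every order. Convergence in law therefore implies vague convergence of the factorial moment measures. By \eqref{eq:F}, every limit point of $H_N^{(m)}$ is $C_\beta^{(m)}F$.

Fix $L>0$ outside $\Lambda^*$, and let $\Sigma_N(a)$ be the sum in \eqref{eq:finite}, viewed as a function of $\varepsilon\in(0,1]$. These functions are uniformly bounded and lie in a fixed finite-dimensional space. If $N_j\to\infty$ and $a_j\to a$, any limit point $\Sigma$ of $\Sigma_{N_j}(a_j)$ satisfies $C_\beta^{(m)}F(\varepsilon a)-\Sigma(\varepsilon)=O(\varepsilon^L)$. This determines $\Sigma=\Sigma(a)$ uniquely. Hence $\Sigma_{N_j}(a_j)\to\Sigma(a)$ along every such sequence, which means that $\Sigma(a)$ is continuous in $a$ and the convergence is uniform. We can now let $N\to\infty$ in \eqref{eq:finite}.
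\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:finite} and Lemma~\ref{lem:limit} to the circular gas, whose potential is even, and divide by $C_\beta^{(m)}$. This proves \eqref{eq:main}.

Since $\sigma_k\ge\min(1,\theta)k^2$, the set $\Lambda$ has $O(\sqrt j)$ points in $[j,j+1]$. Choose $L_j\in(j,j+1)$ with $\dist(L_j,\Lambda)\ge c/\sqrt j$. For $\varepsilon\le R/2$, the right side of \eqref{eq:main} is then $O(e^{C(\log j)^2}2^{-j})$. This proves (i).

Two distinct points of $\Lambda\cap[0,L]$ differ by $|p+q\beta|$, with $p,q$ integers and $|q|\le L/\beta$. If $\beta$ is not a Liouville number, this is at least $c(1+L)^{-C}$, with constants depending on $\beta$. For $\lambda\ge1$, subtract the estimates \eqref{eq:main} at $L=\lambda\pm c'(1+\lambda)^{-C}$, where $c'$ is small. For $\varepsilon\le R/2$ we get
\[
|\varepsilon^\lambda Q_\lambda(\log\varepsilon;a)|=O\bigl(e^{C'(\log(1+\lambda))^2}2^{-\lambda}\bigr).
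\]
This is summable over $\Lambda$, and (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
By Lemma~\ref{lem:adm}, Proposition~\ref{prop:finite} and Lemma~\ref{lem:limit} apply. In particular $C_N^{(m)}=H_N^{(m)}(0)\to C^{(m)}_\beta>0$. Put $Q_{\lambda,N}=\widetilde Q_{\lambda,N}/C_N^{(m)}$. The limits of these polynomials form an asymptotic expansion of $F(\varepsilon a)$, so by uniqueness they are the $Q_\lambda$.
\end{proof}

\section{Evaluation of the coefficients}\label{sec:coef}
From now on we use the circular gas and $R=1$. We compute the Taylor coefficients of $H_N^{(\ell)}$ when $\beta$ is large, and then continue in $\beta$ at fixed $N$.

Let $N>\ell$ and $\tau_i=-\ii x_i/(N-\ii x_i/2)$. Let $\Phi^{(\ell)}_{d,N}(x)$ be the part of degree $d$ in $x$ of
\begin{equation}\label{eq:PhiN}
\prod_{i=1}^\ell w_N(x_i)\Bigl(1-\frac{\ii x_i}{2N}\Bigr)^{(N-\ell)\beta}\ \sum_\mu\frac{[(N-\ell)\theta]_\mu[-\ell\theta]_\mu}{[-2\ell\theta]_\mu}\frac{P_\mu[-2\tau]}{\mathfrak h_\mu}.
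\end{equation}
Only $|\mu|\le d$ contributes. In $\Re\beta>0$ the only possible poles are the finitely many zeros of the factors $[-2\ell\theta]_\mu$, and these are rational. Comparing \eqref{eq:PhiN} with \eqref{eq:Phi} term by term shows that
\begin{equation}\label{eq:Phiconv}
\Phi^{(\ell)}_{d,N}\longrightarrow\Phi_d^{(\ell)}\qquad(N\to\infty),
\end{equation}
locally uniformly in $\beta$ away from those points.

\begin{lemma}\label{lem:taylor}
If $\beta>d+1$, then $H_N^{(\ell)}$ is of class $C^d$, and its Taylor term of degree $d$ at the origin is $C_N^{(\ell)}\Phi^{(\ell)}_{d,N}$.
\end{lemma}
\begin{proof}
Put $n=N-\ell$. For bounded $x$, the $x$-derivatives of order at most $d$ of the integrand in \eqref{eq:H} are continuous and $O(\prod_j(1+y_j^2)^{-1})$. We may therefore expand to order $d$ inside the average in
\[
H_N^{(\ell)}(x)=C_N^{(\ell)}\prod_iw_N(x_i)\Bigl\langle\prod_{i,j}|1-x_i/y_j|^\beta\Bigr\rangle ,
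\]
where $y\in\R^n$ has density proportional to $W_0(y)\prod_jw_N(y_j)$. Put $\omega_j=\frac12+\ii N/y_j$. Then
\[
1-x_i/y_j=\bigl(1-\ii x_i/(2N)\bigr)(1-\tau_i\omega_j).
\]
On the lines $\Re\omega_j=\frac12$, the density of $\omega$ is proportional to
\begin{equation}\label{eq:jacobi}
|\Delta(\omega)|^\beta\prod_j\bigl(\omega_j(1-\omega_j)\bigr)^{b-1},\qquad b=-\theta(N-1).
\end{equation}
The Cauchy identity and the evaluation formula for Jack functions \cite[VI.10]{Macdonald} give
\[
\prod_{i,j}(1-\tau_i\omega_j)^\beta=\sum_\mu\mathfrak b_\mu P_\mu[-2\tau]P_\mu(\omega),\qquad \mathfrak b_\mu P_\mu(1^n)=\frac{[n\theta]_\mu}{\mathfrak h_\mu},
\]
where $1/\mathfrak b_\mu$ is the squared norm of $P_\mu$. Since $b+\theta(n-1)=-\ell\theta$, it remains to prove
\begin{equation}\label{eq:kadell}
\langle P_\mu(\omega)\rangle=P_\mu(1^n)\frac{[b+\theta(n-1)]_\mu}{[2b+2\theta(n-1)]_\mu},\qquad|\mu|\le d.
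\end{equation}

For the weight \eqref{eq:jacobi} on $[0,1]^n$ with $b>0$, formula \eqref{eq:kadell} is Kadell's integral \cite{Kadell}. Its transfer to Cauchy weights is known \cite{ForresterJoint,FR}, and we include a short argument. The operator
\[
\mathcal L=\sum_j\Bigl[\omega_j(1-\omega_j)\partial_j^2+b(1-2\omega_j)\partial_j+\beta\sum_{k\ne j}\frac{\omega_j(1-\omega_j)}{\omega_j-\omega_k}\partial_j\Bigr]
\]
preserves the symmetric polynomials of degree at most $d$. For such a polynomial $g$, integration by parts gives $\langle\mathcal Lg\rangle=0$, the boundary terms being $O(|\omega_j|^{d-1-\ell\beta})$. The same holds on $[0,1]^n$ for $b>0$. The linear functional defined by the right side of \eqref{eq:kadell} is rational in $b$ and regular at $b=-\theta(N-1)$, so it annihilates $\mathcal Lg$ at that value too. There, the eigenvalue equation for Jack polynomials gives
\[
\mathcal LP_\mu=\sum_i\mu_i\bigl(1-\mu_i+\beta(\ell+i-1)\bigr)P_\mu+\text{terms of lower degree}.
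\]
The coefficient is positive for $0<|\mu|\le d$. The two functionals agree on constants, so they agree by induction on the degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
\emph{Step 1: dependence on $\beta$.}
Let $\mathbb H=\{\Re\beta>0\}$. The series $\sum_n|\binom\beta n|$ converges locally uniformly on $\mathbb H$. For fixed $N$, the integrand in \eqref{eq:g} has norm $O(\prod_j(1+y_j^2)^{-1})$, locally uniformly in $\beta$. Also $Z_N\ne0$ by \eqref{eq:circ}. Hence $g_\ell$, $T$ and $\cI_k^a$ are holomorphic on $\mathbb H$, and \eqref{eq:weights} holds locally uniformly there.

\emph{Step 2: factorization at a simple node.}
Fix $(k,n)$, put $\ell=m+k$ and $d=2n$, and let $N>\ell$. Call $\beta\in\mathbb H$ \emph{exceptional} if $h_i+e=h_\ell+d$ for some $i\ge m$, $i\ne\ell$, $e\in2\N_0$, or if $[-2\ell\theta]_\mu=0$ for some $|\mu|\le d$. Only $i\le\ell+d$ can occur in the first condition. Thus the exceptional points are rational and do not accumulate in $\mathbb H$. For $i\ge m$, $i\ne\ell$, the operator
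\[
G_i=\sum_{e\in2\N_0}(h_i+e-h_\ell-d)^{-1}\Pi_e
\]
on $\cA_i$ is meromorphic in $\beta$, and bounded when $\beta$ is not exceptional. Define
\[
\cF^a(\Psi)=\sum_{j=0}^k\cI_j^a\bigl((G_{m+j}T)\cdots(G_{\ell-1}T)\Psi\bigr),\qquad
\Psi_N=\Pi_d\sum_{q=\ell}^N(TG_{\ell+1})\cdots(TG_q)g_q,
\]
where empty products are the identity.

Suppose $\beta$ is not exceptional. An even chain has $\sigma_k+d$ as a node exactly when it contains the index $k$ and $d_k=d$. This node is simple, and with $\varepsilon=e^{-t}$ the quantity \eqref{eq:res} equals
\[
\varepsilon^{\sigma_k+d}\prod_{i\ne k}(\sigma_i+d_i-\sigma_k-d)^{-1}.
\]
Summing separately over the entries on the two sides of $k$, we find that the total contribution of this node to \eqref{eq:chains} is
\begin{equation}\label{eq:factor}
\varepsilon^{\sigma_k+d}\,\cF^a(\Psi_N).
\end{equation}

\emph{Step 3: the two factors.}
The polynomial $\Psi_N$ depends on $\ell$ and $d$, but not on $m$. Apply \eqref{eq:factor} with $(\ell,0)$ in place of $(m,k)$. For irrational $\beta>0$ it shows that $\Psi_N(x)$ is the coefficient of $\varepsilon^d$ in $H_N^{(\ell)}(\varepsilon x)$. By Lemma~\ref{lem:taylor},
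\begin{equation}\label{eq:PsiN}
\Psi_N=C_N^{(\ell)}\Phi_{d,N}^{(\ell)}
\end{equation}
for irrational $\beta>d+1$. Both sides are meromorphic on $\mathbb H$, so \eqref{eq:PsiN} holds at every point that is not exceptional.

Next let $\beta>0$ be irrational, and let $\Psi\in\cA_\ell$ be homogeneous of degree $d$. By scaling,
\[
\frac1{k!}\int_{[-X,X]^k}W_a(y)\Psi(a,y)\,dy=X^{\sigma_k+d}\,\cI_k^{a/X}(\Psi).
\]
Apply Lemmas~\ref{lem:radial} and~\ref{lem:rem} with $t=\log X$ and $L$ slightly larger than $\sigma_k+d$. The nodes of each chain are distinct, so no logarithms occur. The right side is therefore a finite combination of positive powers of $X$ plus $\cF^a(\Psi)+o(1)$. Hence the finite part in \eqref{eq:ckn} exists, and
\[
C_\beta^{(m)}c_{k,n}=C_\beta^{(\ell)}\cF^a\bigl(\Phi_d^{(\ell)}\bigr).
\]
This formula gives the meromorphic extension. By \eqref{eq:CN}, \eqref{eq:Phiconv} and \eqref{eq:PsiN},
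\begin{equation}\label{eq:conv}
\cF^a(\Psi_N)\longrightarrow C_\beta^{(m)}c_{k,n}(a;\beta)
\end{equation}
locally uniformly away from the exceptional points.

\emph{Step 4: colliding exponents.}
Fix $\beta_0>0$, $\lambda\in\Lambda(\beta_0)$ and $\varepsilon>0$. Let $\mathcal P$ be the set of pairs with $\sigma_k(\beta_0)+2n=\lambda$. Since $\Re(\sigma_k+2n)\ge k+2n$, we can choose a small circle $\mathcal C$ around $\lambda$ and a closed disc $\mathcal D$ around $\beta_0$ with two properties. First, for $\beta\in\mathcal D$ the exponents indexed by $\mathcal P$ lie inside $\mathcal C$, and all others lie outside. Second, no point of $\mathcal D\setminus\{\beta_0\}$ is exceptional for a pair in $\mathcal P$. Summing over even chains, put
\[
S_N(\beta)=-\frac1{2\pi\ii}\oint_{\mathcal C}\varepsilon^z\sum_{k=0}^{N-m}\ \sum_{\bd\text{ ending at }k}\frac{\alpha_\bd(a;g_{m+k})}{\prod_i(\sigma_i+d_i-z)}\,dz.
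\]
By Step 1 this is holomorphic on $\mathcal D$. By definition, $S_N(\beta_0)=\varepsilon^\lambda\widetilde Q_{\lambda,N}(\log\varepsilon;a)$.

For $\beta\ne\beta_0$, the value $S_N(\beta)$ is the sum of \eqref{eq:factor} over $\mathcal P$. By \eqref{eq:conv} it converges to $C_\beta^{(m)}\sum_{\mathcal P}c_{k,n}\varepsilon^{\sigma_k+2n}$, uniformly on $\partial\mathcal D$. By the maximum principle, $S_N$ converges uniformly on all of $\mathcal D$. The limit is thus continuous at $\beta_0$, where by Lemma~\ref{lem:limit} it equals $C^{(m)}_{\beta_0}\varepsilon^\lambda Q_\lambda(\log\varepsilon;a)$. This proves \eqref{eq:resonant}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
First let $\beta$ be irrational and let $q$ be a real polynomial. The points $a_i$ cut $\R$ into $m+1$ intervals. Let $I_0,\dots,I_m$ be the integrals of $W_aq$ over them, with finite parts taken for $I_0$ and $I_m$. Integrate $q(z)\prod_i(z-a_i)^\beta$ around the upper half-disc of radius $X$. The semicircle contributes a convergent series in the powers $X^{m\beta+j}$, $j\in\mathbb Z$, with no constant term. Hence $\sum_je^{\ii\pi\beta(m-j)}I_j=0$. Multiplying by $e^{-\ii\pi m\theta}$ and taking real parts gives $\sum_j\cos(\pi\theta(m-2j))I_j=0$. We use this to eliminate $I_0+I_m$ and find
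\begin{equation}\label{eq:k1}
\fp\int_\R W_aq=-\frac2{\cos(\pi m\theta)}\sum_{j=1}^{m-1}\sin(\pi\theta j)\sin(\pi\theta(m-j))\int_{a_j}^{a_{j+1}}W_aq .
\end{equation}
In particular $c_{1,0}=-2J(a)/\cos(\pi m\theta)$, as meromorphic functions of $\beta$.

Now let $\beta>0$ be arbitrary, and apply Theorems~\ref{thm:main} and~\ref{thm:coef} with $L$ slightly above $1+m\beta$. The exponents below $1+m\beta$ come only from $k=0$, and for these $[-m\beta]_\mu\ne0$ in \eqref{eq:Phi}. If $m\beta$ is not an odd integer, then $\nu(1+m\beta)=1$, and the first case follows. If $m\beta=2p-1$, put $\delta=m(\beta'-\beta)$. The sum in \eqref{eq:resonant} is
\[
\varepsilon^{2p}\bigl[(c_{0,p}+c_{1,0})+c_{1,0}(\varepsilon^\delta-1)\bigr].
\]
Since $\cos(\pi m\beta'/2)\sim(-1)^p\pi\delta/2$, the last term in the bracket tends to $4(-1)^p\pi^{-1}J(a)\log(1/\varepsilon)$. The other term then has a finite limit, which does not depend on $\varepsilon$.
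\end{proof}

\section{Checks at the classical values}\label{sec:checks}
Insert $P_{(1)}=p_1$, $P_{(2)}=(\theta p_1^2+p_2)/(1+\theta)$ and $P_{(1,1)}=(p_1^2-p_2)/2$ in \eqref{eq:Phi}. With $\mathfrak h_{(2)}=2$ and $\mathfrak h_{(1,1)}=1+\theta$, one finds
\[
\Phi_2^{(\ell)}(x)=-\frac{\beta^2V(x)}{8(\ell\beta-1)(2\ell+1)}.
\]
So Corollary~\ref{cor:first} contains \eqref{eq:fang}.

For $\beta=2$ and $a=(-\frac12,\frac12)$, the partitions that contribute in degree four are $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$. They give
\[
\Phi_4^{(2)}(a)=\frac1{960}-\frac1{640}+\frac1{896}=\frac1{1680}.
\]
The sine kernel gives $F(\varepsilon a)=1-\varepsilon^2/30+\varepsilon^4/1680+O(\varepsilon^6)$, in agreement.

The value $\beta=1$ tests the terms with $k=1$. With $u=\varepsilon/2>0$ and $s(u)=\sin(u)/u$, the classical pair correlation \cite[Chapter 7]{Forrester} is
\[
4\pi^2\rho_1^{(2)}(0,\varepsilon)=1-s(u)^2+s'(u)\Bigl(\int_0^us-\frac\pi2\Bigr).
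\]
It follows that
\[
F(0,\varepsilon)=1-\frac{\varepsilon^2}{40}+\frac{\varepsilon^3}{180\pi}+\frac{\varepsilon^4}{4480}-\frac{\varepsilon^5}{12600\pi}+O(\varepsilon^6).
\]
Here $\sigma_1=3$ and $C_1^{(3)}/C_1^{(2)}=1/(60\pi)$. Formulas \eqref{eq:ckn} and \eqref{eq:k1} give
\[
c_{1,0}=\frac1{30\pi}\int_0^1y(1-y)\,dy=\frac1{180\pi},\qquad
c_{1,1}=-\frac1{30\pi}\int_0^1y(1-y)\frac{V(0,1,y)}{112}\,dy=-\frac1{12600\pi},
\]
which are the two odd coefficients above.

\section{Further directions}\label{sec:further}
The following questions are not settled here.
\begin{enumerate}[label=(\roman*)]
\item \emph{Which terms occur.} Theorem~\ref{thm:main} only bounds the degree of $Q_\lambda$ from above, and at $\beta=1,2,4$ all logarithms cancel. It remains to extract the exact degree from \eqref{eq:resonant} for general rational $\beta$ and general $m$.
\item \emph{Potentials of finite smoothness.} Theorem~\ref{thm:univ} uses analyticity of $U$ near $E$ through condition (A1). For a $C^p$ potential we expect the coefficients of order below $p$ to converge.
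\item \emph{Partial fusion.} If further arguments are held at fixed positions while $m$ of them merge, the polynomials $\Phi_d^{(\ell)}$ should be replaced by functions of those positions. We do not have a formula for them comparable to \eqref{eq:Phi}.
\end{enumerate}

\end{document}
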